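# Necessary and sufficient conditions in central limit theorems for smoothed composite functionals and applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study vector-valued composite functionals whose nested expectations are estimated by empirical or smoothed empirical measures. Chen, Dentcheva, Lin, and Stock proposed sufficient conditions for a central limit formula in this setting. We replace them with two deterministic conditions that are necessary and sufficient for the joint convergence of all layers. The result allows signed smoothing measures and non-Gaussian limits, and it assumes no differentiability. For integrands that are convex in the data, the criterion reduces to one number per layer. For kernel estimators of such integrands, the bandwidth requirement $nh_n^2\to0$ becomes the exact condition $nh_n^4\to0$ under bounds on the density, without smoothness of the density or of the integrands. We also prove a limit theorem for optimal values without any rate assumption on the bias. We apply the results to mean-semideviations and, for arbitrary data-driven bandwidths, to higher-order risk measures.

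**Keywords** composite functional, smoothed empirical measure, coherent measure of risk, stochastic programming

## 1 Introduction

Many measures of risk depend nonlinearly on the distribution of the data and have to be estimated from a sample. Smoothing the sample can offset the downward bias of these estimates [4]. Statistical inference then requires knowing how much smoothing is compatible with the usual limit law.

We consider functionals of the form
$$
\varrho[X]=\mathbb E\Big[f_1\Big(\mathbb E\big[f_2\big(\cdots \mathbb E[f_k(\mathbb E[f_{k+1}(X)],X)]\cdots,X\big)\big],X\Big)\Big],\tag{1}
$$
where $X$ is an $m$-dimensional random vector with law $P$. One i.i.d. sample $X_1,\dots,X_n$, with empirical measure $P_n$, is used at every level. The mixed estimator $\varrho_\mu^{(n,J)}$ replaces $P$ by a convolution $P_n*\mu_n$ in the layers $j\in J$, and by $P_n$ in the others.

Dentcheva, Penev, and Ruszczyński [5] proved the central limit theorem for $J=\emptyset$. Chen, Dentcheva, Lin, and Stock [2, Theorems 3.1 and 4.1] extended it to mixed estimators. They require the smoothing error to vanish in $\mathcal L_2(P)$ and to have mean $o(n^{-1/2})$, both uniformly in the first argument of $f_j$. For kernels, they verify this when $nh_n^2\to0$. All references to [2] are to its arXiv version.

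Our main result, Theorem 3.1, characterizes the central limit formula for the vector of all layers. It involves only a truncated second moment at a single point and the mean of each layer on a neighborhood of size $n^{-1/2}$. To our knowledge, no converse was previously available for smoothed composite functionals. One of our standing assumptions concerns the Lipschitz moduli after smoothing and does not appear in [2]. Example 3.3 shows that [2, Theorem 3.1] is false without an assumption of this kind. Ours holds automatically under the verifiable conditions of [2, Theorems 3.3 and 3.4].

Convergence of the outer layer alone cannot in general constrain the inner layers, since $f_1$ may ignore its first argument. We nevertheless obtain exact conditions for the outer layer alone for monotone convex compositions (Theorem 3.5) and for differentiable ones, including optimal values (Theorem 4.1).

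The paper proceeds as follows. Section 2 gives the framework and the auxiliary results. Section 3 contains the characterization and its versions for convex integrands and kernels. Section 4 treats optimization, Section 5 applies the results to measures of risk, and Section 6 concludes.

## 2 Framework and Preliminaries

Let $k\ge0$, $\mathcal J=\{1,\dots,k+1\}$, and $J\subseteq\mathcal J$. The functions $f_j:\mathbb R^{m_j}\times\mathbb R^m\to\mathbb R^{m_{j-1}}$ are Borel, and $m_0$ is arbitrary. To treat all layers alike, we put $m_{k+1}=0$, so that $f_{k+1}$ has a dummy first argument in $\mathbb R^0=\{0\}$. Every quantity with index $k+2$ is zero. We write $Pg=\int g\,dP$ and
$$
\bar f_j(\eta)=Pf_j(\eta,\cdot),\qquad \bar\eta_j=\bar f_j(\bar\eta_{j+1}),\qquad g_j=f_j(\bar\eta_{j+1},\cdot).
$$
We fix compact convex neighborhoods $I_j$ of $\bar\eta_{j+1}$ and a set $\mathcal X$ with $P(\mathcal X)=1$.

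The measures $\mu_n$ are deterministic finite signed measures of total mass one. Put $f_{j,n}=f_j$ for $j\notin J$, and
$$
f_{j,n}(\eta,x)=\int f_j(\eta,x+y)\,\mu_n(dy),\qquad j\in J.
$$
We assume that this integral converges absolutely on $I_j\times\mathcal X$, and we set it to zero wherever it does not converge absolutely. Let $\bar f_{j,n}(\eta)=Pf_{j,n}(\eta,\cdot)$ when this exists. The estimated layers and their normalized errors are
$$
\hat\eta_{j,n}=P_nf_{j,n}(\hat\eta_{j+1,n},\cdot),\qquad V_{j,n}=\sqrt n(\hat\eta_{j,n}-\bar\eta_j).
$$
Thus $V_{1,n}=\sqrt n(\varrho_\mu^{(n,J)}-\varrho[X])$. Omitting the index $j$ means stacking all layers, as in $V_n$ and $g$.

Let $G=(G_1,\dots,G_{k+1})$ be a centered normal vector with the covariance of $g(X)$. Given continuous maps $D_j:\mathbb R^{m_j}\to\mathbb R^{m_{j-1}}$, define
$$
\xi_j(d)=d_j+D_j(\xi_{j+1}(d)),\qquad j=k+1,\dots,1.\tag{2}
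$$
The map $\xi$ is a homeomorphism with inverse $v\mapsto(v_j-D_j(v_{j+1}))_{j\in\mathcal J}$. The limit in [2, 5] is $\xi_1(G)$ for the choice
$$
D_j(t)=\int f_j'(\bar\eta_{j+1},x;t)\,P(dx),\qquad D_{k+1}=0,\tag{3}
$$
where $f_j'$ is the directional derivative in the first argument.

The assumptions of [2, Theorem 3.1] are the following.

- (a1) $\mu_n\to\delta_0$ weakly.
- (a2) The envelope $\sup_{\eta\in I_j}\|f_j(\eta,\cdot)\|$ is square integrable under $P$ and, for $j\in J$, under the translates of $\mu_n$ by points of $\mathcal X$.
- (a3) $f_j(\cdot,x)$ is Lipschitz on $I_j$ with a modulus $\tilde F_j\in\mathcal L_2(P)$.
- (a4) $\sup_{\eta\in I_j}P\|f_{j,n}(\eta,\cdot)-f_j(\eta,\cdot)\|^2\to0$ and $\sqrt n\sup_{I_j}\|\bar f_{j,n}-\bar f_j\|\to0$.
- (a5) $f_j(\cdot,x)$ is Hadamard directionally differentiable, with $\mu_n$-integrable derivatives for $j\in J$.

Conditions of type (a4) originate in the theory of smoothed empirical processes; see Yukich [14], van der Vaart [11], and Rost [10]. Further results, some with converses, appear in [1, 6, 9]. That theory concerns linear functionals and convergence uniformly over a class. Bandwidth conditions such as $nh_n^4\to0$ are familiar there under smoothness assumptions, and they also arise for smoothed solutions of risk-neutral problems [3]. Our argument is local, as in the study of estimated functions at estimated points [7, 13].

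The smoothing error at the true point is $e_{j,n}=f_{j,n}(\bar\eta_{j+1},\cdot)-g_j$. We use the following conditions, each for all $j\in\mathcal J$.

- (c1) $g_j\in\mathcal L_2(P)$.
- (c2) There are a uniformly $P$-integrable sequence $L_n\ge0$ and functions $r_n\ge0$ with $\sqrt n\,Pr_n\to0$ such that
$$\|f_{j,n}(\eta,x)-f_{j,n}(\eta',x)\|\le L_n(x)\|\eta-\eta'\|+r_n(x),\qquad \eta,\eta'\in I_j,\ x\in\mathcal X.$$
- (c3) $e_{j,n}\to0$ in $P$-probability.

No moment of $e_{j,n}$ is assumed finite. Define $Z_{j,n}=\sqrt n(P_n-P)g_j$, $S_{j,n}=\sqrt nP_ne_{j,n}$, and
$$
\hat\Delta_{j,n}(t)=\sqrt n\,P_n\big[f_{j,n}(\bar\eta_{j+1}+t/\sqrt n,\cdot)-f_{j,n}(\bar\eta_{j+1},\cdot)\big].
$$
Let $\Delta_{j,n}(t)=\mathbb E\hat\Delta_{j,n}(t)$ if $\bar\eta_{j+1}+t/\sqrt n\in I_j$, and $\Delta_{j,n}(t)=0$ otherwise. The definitions give the identity
$$
V_{j,n}=Z_{j,n}+S_{j,n}+\hat\Delta_{j,n}(V_{j+1,n}).\tag{4}
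$$

**Lemma 2.1.** *Assume (c2). There is a constant $C$ such that, for every $R$ and all large $n$,*
$$
\|\Delta_{j,n}(t)-\Delta_{j,n}(t')\|\le C\|t-t'\|+\sqrt n\,Pr_n,\qquad\|t\|,\|t'\|\le R.\tag{5}
$$
*Moreover, $\sup_{\|t\|\le R}\|\hat\Delta_{j,n}(t)-\Delta_{j,n}(t)\|=o_P(1)$. Every subsequence of $\Delta_{j,n}$ has a further subsequence converging locally uniformly to a Lipschitz map. If $V_{j+1,n}$ is tight, then*
$$
V_{j,n}=Z_{j,n}+S_{j,n}+\Delta_{j,n}(V_{j+1,n})+o_P(1).\tag{6}
$$

*Proof.* Inequality (5) holds with $C=\sup_nPL_n$. Together with $\Delta_{j,n}(0)=0$ and a diagonal argument on a countable dense set, it gives the claim about subsequences.

For fixed $t$, the vector $\hat\Delta_{j,n}(t)$ is an average of $n$ independent copies of a vector $\zeta_n$ with $\|\zeta_n\|\le\|t\|L_n(X)+\sqrt n\,r_n(X)$. For large $n$, these vectors form a uniformly integrable family. Truncation at a level $a$ gives
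$$
\mathbb E\|\hat\Delta_{j,n}(t)-\Delta_{j,n}(t)\|\le a/\sqrt n+2\,\mathbb E\big[\|\zeta_n\|;\|\zeta_n\|>a\big].
$$
Letting $n\to\infty$ and then $a\to\infty$ proves convergence for fixed $t$. The map $\hat\Delta_{j,n}$ satisfies (5) with constant $P_nL_n=O_P(1)$ and remainder $\sqrt nP_nr_n=o_P(1)$. Finite nets therefore give uniform convergence on balls. Finally, (6) follows from (4). ∎

In particular, under (c1) and (c2), $V_n$ is tight if and only if $S_n$ is tight.

The next lemma separates the smoothing error from the sampling error. It is a coupling version of the classical independence of the Gaussian and jump parts of an infinitely divisible law.

**Lemma 2.2.** *Assume (c1) and (c3). If $S_n\xrightarrow{d}T$ along a subsequence, then $(Z_n,S_n)\xrightarrow{d}(G,T)$ along that subsequence, with $G$ and $T$ independent.*

*Proof.* Choose $\varepsilon_n\to0$ such that the sets $A_n=\{\|e_n\|>\varepsilon_n\}$ satisfy $P(A_n)\to0$. Let $Q_n=P(\cdot\mid A_n^c)$. Put $X_i'=X_i$ if $X_i\notin A_n$, and otherwise let $X_i'$ be a new independent draw from $Q_n$. Then $X_i'$ has law $Q_n$ and is independent of $(e_n1_{A_n})(X_i)$. Hence the vectors
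$$
Z_n'=\frac1{\sqrt n}\sum_{i=1}^n\big(g(X_i')-Q_ng\big),\qquad S_n'=\sqrt nP_n(e_n1_{A_n})+\sqrt nP(e_n1_{A_n^c})
$$
are independent. Both $S_n-S_n'$ and $Z_n-Z_n'$ are normalized sums of centered i.i.d. vectors. Therefore $\mathbb E\|S_n-S_n'\|^2\le\varepsilon_n^2$ and
$$
\mathbb E\|Z_n-Z_n'\|^2\le2P(\|g\|^21_{A_n})+2P(A_n)\,Q_n\|g\|^2\to0.
$$
The claim follows from $Z_n\xrightarrow{d}G$. ∎

We also need a form of the classical degenerate convergence criterion [8]. Put
$$
b_{j,n}=\sqrt n\,P\big(e_{j,n}1\{\|e_{j,n}\|\le\sqrt n\}\big),\qquad v_{j,n}=P\min(\|e_{j,n}\|^2,n).
$$

**Lemma 2.3.** *If $v_{j,n}\to0$, then $S_{j,n}-b_{j,n}=o_P(1)$. Conversely, under (c3), if $S_{j,n}$ converges in probability to a constant, then $v_{j,n}\to0$. Both statements hold along subsequences.*

*Proof.* The probability that $\|e_{j,n}(X_i)\|>\sqrt n$ for some $i\le n$ is at most $v_{j,n}$. The truncated version of $S_{j,n}$ has mean $b_{j,n}$ and total variance at most $v_{j,n}$. This proves the first statement.

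For the converse, it suffices to treat one coordinate $e$ of $e_{j,n}$. Let $w=(e(X_1)-e(X_2))/\sqrt n$ and
$$
\varphi_n(s)=\mathbb E\cos(sw)=\big|\mathbb E\exp(is\,e(X)/\sqrt n)\big|^2.
$$
By assumption, $\varphi_n^n\to1$ uniformly on $[0,1]$. Thus $n(1-\varphi_n)\le-n\log\varphi_n\to0$ uniformly there. Integrating over $[0,1]$ and using $1-\sin(w)/w\ge\min(w^2,1)/7$, we obtain $n\,\mathbb E\min(w^2,1)\to0$. With $\varepsilon_n$ as in Lemma 2.2,
$$
\mathbb P(|e(X_2)|\le\varepsilon_n)\,P\min(e^2,n)\le2n\,\mathbb E\min(w^2,1)+2\varepsilon_n^2\to0.
$$
The first factor tends to one. ∎

**Lemma 2.4.** *If real random variables $\zeta_n\le\zeta_n'$ have the same limit law, then $\zeta_n'-\zeta_n=o_P(1)$.*

*Proof.* The nonnegative variables $\arctan\zeta_n'-\arctan\zeta_n$ have means tending to zero, and both sequences are tight. ∎

## 3 Exact central limit theorems for mixed estimators

### 3.1 General vector-valued composite functionals

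**Theorem 3.1.** *Assume (c1)–(c3). Let $D_j$, $j\in\mathcal J$, be arbitrary continuous maps, and let $\xi$ be given by (2). The following statements are equivalent.*

(i) $V_n\xrightarrow{d}\xi(G)$.

(ii) $V_n=\xi(Z_n)+o_P(1)$.

(iii) *For every $j\in\mathcal J$,*
$$
P\min(\|e_{j,n}\|^2,n)\to0,\tag{7}
$$
$$
b_{j,n}+\Delta_{j,n}(t)\to D_j(t)\quad\text{for all $t$ in the support }\Sigma_j\text{ of }\xi_{j+1}(G).\tag{8}
$$

*In particular, (7) and (8) imply $\sqrt n(\varrho_\mu^{(n,J)}-\varrho[X])\xrightarrow{d}\xi_1(G)$.*

*Proof.* The implication (ii)⇒(i) follows from the continuous mapping theorem.

*(iii)⇒(ii).* We use backward induction. Suppose that $V_{j+1,n}=\xi_{j+1}(Z_n)+o_P(1)$, which is trivial for $j=k+1$. Then $V_{j+1,n}$ is tight, and its distance to $\Sigma_j$ tends to zero in probability.

By (5) and the continuity of $D_j$, the convergence in (8) is uniform on bounded subsets of $\Sigma_j$. Comparing $V_{j+1,n}$ with a nearest point of $\Sigma_j$ and using (5) again, we obtain
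$$
b_{j,n}+\Delta_{j,n}(V_{j+1,n})=D_j(V_{j+1,n})+o_P(1)=D_j(\xi_{j+1}(Z_n))+o_P(1).
$$
Lemma 2.3 and (6) now give $V_{j,n}=\xi_j(Z_n)+o_P(1)$. This conclusion uses (7) and (8) only for the layers $j,\dots,k+1$.

*(i)⇒(iii).* We again use backward induction. Suppose that (7) and (8) hold for all layers $l>j$. By the first part, $V_{l,n}=\xi_l(Z_n)+o_P(1)$ for these layers.

Put $W_n=\xi^{-1}(V_n)$. Then $W_n\xrightarrow{d}G$ by (i), and $W_{l,n}=Z_{l,n}+o_P(1)$ for $l>j$. By (6),
$$
W_{j,n}=Z_{j,n}+S_{j,n}+(\Delta_{j,n}-D_j)(V_{j+1,n})+o_P(1).
$$
Since $V_n$ is tight, so is $S_n$. From any subsequence, extract a further one along which $S_n\xrightarrow{d}T$ and $\Delta_{j,n}$ converges locally uniformly to a Lipschitz map $\Delta$.

Write $G_{>j}=(G_l)_{l>j}$ and $H=(\Delta-D_j)(\xi_{j+1}(G))$. The vector $H$ is a function of $G_{>j}$. By Lemma 2.2,
$$
(G_j+T_j+H,\;G_{>j})\overset{d}{=}(G_j,\;G_{>j}),
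$$
with $T$ independent of $G$. Let $\gamma(s)=\mathbb E[e^{i\langle s,G_j\rangle}\mid G_{>j}]$. Taking conditional characteristic functions gives, for each $s$,
$$
\gamma(s)\;\mathbb E[e^{i\langle s,T_j\rangle}]\;e^{i\langle s,H\rangle}=\gamma(s)\quad\text{a.s.}
$$
The conditional law of $G_j$ is normal, possibly degenerate, so $\gamma(s)\ne0$. Canceling it and taking expectations shows that $T_j+H=0$ almost surely. As $T_j$ and $H$ are independent, there is a constant vector $c$ with $T_j=c$ and $H=-c$ almost surely.

Lemma 2.3 now yields (7) and $b_{j,n}\to c$ along the extracted subsequence. The identity $H=-c$ and continuity yield $c+\Delta=D_j$ on $\Sigma_j$, which is (8) along that subsequence. The initial subsequence was arbitrary, so (7) and (8) hold for the whole sequence. ∎

If $P\|e_{j,n}\|^2\to0$, then (7) holds and $\|b_{j,n}-\sqrt nPe_{j,n}\|\le P\|e_{j,n}\|^2\to0$. Condition (8) then takes the form
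$$
\sqrt n\big[\bar f_{j,n}(\bar\eta_{j+1}+t/\sqrt n)-\bar f_j(\bar\eta_{j+1})\big]\to D_j(t),\qquad t\in\Sigma_j.\tag{9}
$$

**Corollary 3.2.** *Under (a2)–(a5) and (c2), statements (i)–(iii) hold with the maps (3).*

*Proof.* Condition (a2) gives (c1), and the first part of (a4) gives (c3) and (7). The second part of (a4) allows us to replace $\bar f_{j,n}$ by $\bar f_j$ in (9). Then (9) follows from (a3), (a5), and dominated convergence. ∎

Condition (c2) holds with $r_n=0$ if (a3) is valid on $\mathbb R^m$ and the functions $\int\tilde F_j(\cdot+y)\,|\mu_n|(dy)$ are uniformly $P$-integrable. It also holds under (a3) in the setting of [2, Theorems 3.3 and 3.4]. There, $\mathbb E\|X\|^{2(p-1)}<\infty$ and, for $j\in J$,
$$
\|f_j(\eta,x+y)-f_j(\eta,x)\|\le C\max(1,\|x\|^{p-1},\|y\|^{p-1})\|y\|,
$$
while $a_n=\int\max(\|y\|,\|y\|^p)\,d|\mu_n|=o(n^{-1/2})$. One takes $L_n=\max_j\tilde F_j$ and $r_n(x)=2C(1+\|x\|^{p-1})a_n$.

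The proof in [2] applies a theorem of Rost [10] while omitting its requirement on the envelope. The next example shows that (a1)–(a5) alone do not suffice.

**Example 3.3.** Let $k=1$, $J=\{1\}$, and $p_i=\mathbb P(X=i)\propto i^{-3}$ for $i\ge1$. Let $\mu_n=\delta_{h_n}$ with $h_n=1/(n+1)$. The sample maximum belongs to $N_n=\{i:n^{2/5}\le i\le n\}$ with probability tending to one.

Choose a bounded smooth $f_2$ whose values $f_2(1),f_2(2),\dots$ are linearly independent over $\mathbb Q$. Then $\hat\eta_{2,n}=P_nf_2$ determines $P_n$. For $i\in N_n$, let $E_{n,i}$ be the set of values of $\hat\eta_{2,n}$ produced by samples with maximum $i$. For fixed $n$, these sets are finite and disjoint.

Choose smooth functions $\chi_{n,i}:\mathbb R\to[0,1]$ that equal one on $E_{n,i}$ and have disjoint supports for fixed $n$. Choose smooth $\psi_n:\mathbb R\to[0,1]$ with disjoint supports in $(0,1)$ and $\psi_n(h_n)=1$. Put
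$$
f_1(\eta,x)=\sum_{n\ge1}\sum_{i\in N_n}\sqrt n\,\chi_{n,i}(\eta)\,\psi_n(x-i).
$$
Each $i$ belongs to finitely many sets $N_n$. Hence $f_1$ is smooth, and it vanishes for integer $x$. Conditions (a1)–(a3) and (a5) hold, and $\varrho[X]=0=\xi_1(G)$. Both expressions in (a4) are at most $n\max_{i\in N_n}p_i=O(n^{-1/5})$. However, the largest observation alone gives $\sqrt n\,\varrho_\mu^{(n,J)}\ge1$ with probability tending to one.

The method also describes the limits that occur when (7) fails.

**Corollary 3.4.** *Assume (c1)–(c3), and let $\Delta_{j,n}\to D_j$ pointwise on $\mathbb R^{m_j}$ for all $j$. Then $V_n$ converges in distribution if and only if $S_n$ does. If $S_n\xrightarrow{d}T$, then $V_n\xrightarrow{d}\xi(G+T)$ with $T$ independent of $G$.*

*Proof.* If either sequence is tight, both are, and (5) and (6) give $\xi^{-1}(V_n)=Z_n+S_n+o_P(1)$. Lemma 2.2 proves sufficiency and identifies the limit. If $V_n$ converges, then $G+T$ has the same law for all limit points $T$ of $S_n$. The characteristic function of $G$ has no zeros, so the law of $T$ is unique. ∎

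When these maps $D_j$ are linear, smoothing can therefore only add an independent term to the Gaussian limit.

### 3.2 Convex integrands and kernel estimators

We now take the maps (3), and let $Y_n\sim\mu_n$ be independent of $X$. Vector inequalities are coordinatewise. We assume the following.

- (v1) The $\mu_n$ are probability measures with mean zero, and $\mu_n\to\delta_0$ weakly. For $j\in J$ and all $\eta$, the components of $f_j(\eta,\cdot)$ are convex on $\mathbb R^m$ and integrable under every translate of $\mu_n$.
- (v2) For all $j$ and all $x\in\mathbb R^m$, $f_j(\cdot,x)$ is Lipschitz on $I_j$ with modulus $L(x)$. The variables $L(X)$ and $L(X+Y_n)$, $n\ge1$, form a uniformly integrable family.
- (v3) Each $f_j(\cdot,x)$ is directionally differentiable at $\bar\eta_{j+1}$. For $j\in J$, each component of $f_j$ is either convex in $\eta\in I_j$ or has a gradient in $\eta$ that is jointly continuous in $(\eta,x)$.

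By Jensen's inequality, $f_{j,n}\ge f_j$. Comparisons of this kind underlie the bias analysis in [4]. Layers that are affine in $x$ are unaffected by smoothing and may be deleted from $J$.

**Theorem 3.5.** *Assume (c1) and (v1)–(v3).*

(a) *$V_n\xrightarrow{d}\xi(G)$ if and only if*
$$
\tau_{j,n}:=\sqrt n\,P\min(\|e_{j,n}\|,\sqrt n)\to0\qquad\text{for all }j\in J.\tag{10}
$$

(b) *Suppose in addition that, for every $j<\max J$, the map $f_j(\cdot,x)$ is nondecreasing and $\|\bar f_j(\eta')-\bar f_j(\eta)\|\ge c\|\eta'-\eta\|$ for some $c>0$ and all $\eta\le\eta'$ in $I_j$. Then (10) is equivalent to $\sqrt n(\varrho_\mu^{(n,J)}-\varrho[X])\xrightarrow{d}\xi_1(G)$.*

*Proof.* (a) Conditional expectations preserve uniform integrability, so (v2) implies (c2). Since $e_{j,n}\ge0$,
$$
\max(\|b_{j,n}\|,v_{j,n})\le\tau_{j,n}\le\|b_{j,n}\|_1+v_{j,n}.\tag{11}
$$

Suppose that $V_n\xrightarrow{d}\xi(G)$. Then $S_n$ is tight. If a coordinate of $e_{j,n}$ exceeded $\varepsilon$ with probability at least $\varepsilon$ along a subsequence, the same coordinate of $S_{j,n}$ would diverge to $+\infty$ in probability. Thus (c3) holds, and Theorem 3.1 applies. Since $\xi(0)=0$, we have $0\in\Sigma_j$, and (8) at $t=0$ gives $b_{j,n}\to0$. Now (7) and (11) imply (10).

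Conversely, (10) implies (c3), (7), and $b_{j,n}\to0$. It also implies $\sqrt n\,e_{j,n}\to0$ in $P$-probability. It remains to prove $\Delta_{j,n}(t)\to D_j(t)$. For $j\notin J$, this is dominated convergence. For $j\in J$, fix $t$ and a component $f$ of $f_j$, and let $e$ be the corresponding component of $e_{j,n}$. Put
$$
q_n(x)=\sqrt n\big[f(\bar\eta_{j+1}+t/\sqrt n,x)-f(\bar\eta_{j+1},x)\big],\qquad q(x)=f'(\bar\eta_{j+1},x;t).
$$
We have to show that $\mathbb E\,q_n(X+Y_n)\to Pq$.

First, $\limsup_{n\to\infty,\,x'\to x}q_n(x')\le q(x)$. For a continuous gradient, this follows from the mean value theorem. If $f$ is convex in $\eta$, then $q_n(x')$ is eventually bounded by the difference quotient with a fixed step $\varepsilon$. That quotient is continuous in $x'$ by (v1), and we let $\varepsilon\downarrow0$. Hence $(q_n(X+Y_n)-q(X))_+\to0$ in probability. Uniform integrability gives $\limsup\mathbb E\,q_n(X+Y_n)\le Pq$.

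Second, Jensen's inequality at the point $\bar\eta_{j+1}+t/\sqrt n$ gives
$$
\tilde q_n(x):=\mathbb E\,q_n(x+Y_n)\ge q_n(x)-\sqrt n\,e(x).
$$
The right side tends to $q$ in $P$-probability. Thus the uniformly integrable functions $(q-\tilde q_n)_+$ tend to zero in probability, and $\liminf P\tilde q_n\ge Pq$. Theorem 3.1 completes the proof of (a).

(b) Only necessity needs proof. Mark the objects corresponding to $J=\emptyset$ by a superscript $0$, and put $R_{j,n}=V_{j,n}-V_{j,n}^0$. By (a), $V_n^0\xrightarrow{d}\xi(G)$. Jensen's inequality and monotonicity give $R_{j,n}\ge0$, with equality for $j>\max J$. If $V_{1,n}\xrightarrow{d}\xi_1(G)$, then $R_{1,n}=o_P(1)$ by Lemma 2.4.

For $j<\max J$, let $R'$ be the coordinatewise minimum of $R_{j+1,n}$ and $1$. The same two properties give
$$
R_{j,n}\ge\hat\Delta^0_{j,n}(V^0_{j+1,n}+R')-\hat\Delta^0_{j,n}(V^0_{j+1,n})\ge0.
$$
Both arguments are tight, so Lemma 2.1 yields $\|R_{j,n}\|\ge c\|R'\|-o_P(1)$. By induction on $j$, all $R_{j,n}$ are $o_P(1)$. Hence $V_n\xrightarrow{d}\xi(G)$, and (a) gives (10). ∎

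For kernel estimators, $Y_n=h_nY$, where $h_n\to0$ and $Y$ has a density $K$ with mean zero. The nonnegativity of $e_{j,n}$ allows us to replace the density of $X$ by a smooth upper or lower bound. This removes the need for smoothness assumptions.

**Theorem 3.6.** *Assume (c1) and (v1)–(v3). Suppose that $\|g_j(x)\|\le C(1+\|x\|)^q$ for $j\in J$ and some $q\ge1$, and that $\mathbb E\|Y\|^{\max(q,2)}<\infty$.*

(a) *If $P$ has a density bounded by $C(1+\|x\|)^{-s}$ with $s>m+q$, then $nh_n^4\to0$ implies (10).*

(b) *Suppose that $P$ dominates a positive multiple of Lebesgue measure on an open ball $B$, and that some $g_j$, $j\in J$, is not affine on $B$. Then (10) implies $nh_n^4\to0$.*

*Proof.* Let $\phi$ be a component of $g_j$, and let $e(x)=\mathbb E\phi(x+h_nY)-\phi(x)\ge0$. For the weights $w$ used below, put
$$
N(y)=\int\phi(x+y)w(x)\,dx=\int\phi(x)w(x-y)\,dx.
$$
The function $N$ is convex and twice continuously differentiable, and $|N(y)|\le C(1+\|y\|)^q$. By Fubini's theorem and $\mathbb EY=0$,
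$$
\int e\,w\,dx=\mathbb E\big[N(h_nY)-N(0)-h_n\langle\nabla N(0),Y\rangle\big].\tag{12}
$$

(a) Take $w(x)=(1+\|x\|^2)^{-s/2}$, whose first two derivatives are bounded by multiples of $w$. The remainder $N(y)-N(0)-\langle\nabla N(0),y\rangle$ is at most $C(\|y\|^2+\|y\|^{\max(q,2)})$. Hence $Pe\le C\int e\,w\,dx=O(h_n^2)$.

(b) Choose $\phi$ not affine on $B$, and a smooth $w\ge0$ that is positive exactly on $B$. The distributional Hessian of $\phi$ is a positive semidefinite matrix-valued measure that does not vanish on $B$. The integral of $w$ against this measure is $\nabla^2N(0)$, which is therefore positive semidefinite and nonzero. Since $Y$ has a density, Fatou's lemma in (12) gives
$$
\liminf_n h_n^{-2}\int e\,w\,dx\ge\tfrac12\mathbb E\langle Y,\nabla^2N(0)Y\rangle>0.
$$
On $B$, the function $e$ is bounded uniformly in $n$. Thus $\tau_{j,n}\ge c\sqrt n\,h_n^2$ for some $c>0$ and all large $n$. ∎

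Theorem 3.5 also covers cases in which (a4) fails at every bandwidth. Take $k=0$ and $f_1(x)=e^{x^2}$, let $P$ have a density proportional to $e^{-2x^2}/(1+x^2)$, and let $Y$ be uniform on $[-1,1]$. Then $f_1\in\mathcal L_2(P)$, whereas $f_{1,n}(x)\ge e^{x^2}\sinh(2h_nx)/(2h_nx)$ is never in $\mathcal L_2(P)$. The function $y\mapsto\mathbb Ef_1(X+y)$ is smooth, so $Pe_{1,n}=O(h_n^2)$. The central limit formula therefore holds whenever $nh_n^4\to0$.

## 4 Central limit theorem for optimal values without a bias condition

Let $m_0=1$, and let each $f_j$ also depend on a decision $u$ in a compact set $U\subset\mathbb R^d$. Define $\bar\eta_j(u)$ and $\hat\eta_{j,n}(u)$ as before, with $\bar\eta_{j+1}(U)\subset\operatorname{int}I_j$. The smoothed population layers are
$$
\eta_{j,n}(u)=\bar f_{j,n}(u,\eta_{j+1,n}(u)).
$$
Let $\vartheta$, $\vartheta_n$, and $\vartheta_\mu^{(n,J)}$ be the infima over $U$ of $\bar\eta_1$, $\eta_{1,n}$, and $\hat\eta_{1,n}$, respectively. As in [2, Theorem 4.3], we assume that $\bar\eta_1$ has a unique minimizer $\hat u$. Put $\theta_j=(\hat u,\bar\eta_{j+1}(\hat u))$ and $g_j=f_j(\theta_j,\cdot)$, and define $Z_n$ and $G$ from these functions.

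**Theorem 4.1.** *Suppose that the following conditions hold for all $j\in\mathcal J$.*

- (d1) *$g_j\in\mathcal L_2(P)$. The functions $f_j(\cdot,x)$ and $f_{j,n}(\cdot,x)$ are Lipschitz on $U\times I_j$, with moduli bounded in $\mathcal L_2(P)$ uniformly in $n$.*
- (d2) *$\bar f_{j,n}\to\bar f_j$ pointwise on $U\times I_j$, and $f_{j,n}(\theta_j,\cdot)\to g_j$ in $\mathcal L_2(P)$.*
- (d3) *There is a matrix $A_j$ such that $\sqrt n[\bar f_{j,n}(u_n,\eta_n+t/\sqrt n)-\bar f_{j,n}(u_n,\eta_n)]\to A_jt$ for all $t$ and all sequences $(u_n,\eta_n)\to\theta_j$.*

*Let $\xi$ be given by (2) with $D_j(t)=A_jt$. Then*
$$
\sqrt n\big(\vartheta_\mu^{(n,J)}-\vartheta_n\big)=\xi_1(Z_n)+o_P(1).\tag{13}
$$
*Consequently, $\sqrt n(\vartheta_\mu^{(n,J)}-\vartheta)\xrightarrow{d}\xi_1(G)$ if and only if $\sqrt n(\vartheta_n-\vartheta)\to0$.*

*Proof.* We use the following maximal inequality [12, Example 19.7 and Corollary 19.35]. If $|\phi_\theta-\phi_{\theta'}|\le L\|\theta-\theta'\|$ on a subset of $\mathbb R^N$ containing $\theta_0$, then
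$$
\mathbb E\sup_{\|\theta-\theta_0\|\le\delta}\big|\sqrt n(P_n-P)(\phi_\theta-\phi_{\theta_0})\big|\le C_N\,\delta\,\|L\|_{\mathcal L_2(P)}.
$$
Put $\mathbb G_{j,n}(\theta)=\sqrt n(P_n-P)f_{j,n}(\theta,\cdot)$. By (d1) and (d2), $\sup_{U\times I_j}\|\mathbb G_{j,n}\|=O_P(1)$, and for every $\delta_n\to0$,
$$
\sup_{\|\theta-\theta_j\|\le\delta_n}\|\mathbb G_{j,n}(\theta)-Z_{j,n}\|=o_P(1).\tag{14}
$$
The maps $\bar f_{j,n}$ are equi-Lipschitz, so they converge uniformly. Hence $\eta_{j,n}\to\bar\eta_j$ uniformly on $U$.

Put $W_{j,n}(u)=\sqrt n(\hat\eta_{j,n}(u)-\eta_{j,n}(u))$. Whenever the arguments lie in $I_j$,
$$
W_{j,n}(u)=\mathbb G_{j,n}(u,\hat\eta_{j+1,n}(u))+\sqrt n\big[\bar f_{j,n}(u,\hat\eta_{j+1,n}(u))-\bar f_{j,n}(u,\eta_{j+1,n}(u))\big].
$$
Backward induction shows that $\sup_U\|W_{j,n}\|=O_P(1)$ and that all arguments lie in $I_j$ with probability tending to one.

In particular, $\eta_{1,n}$ converges uniformly to the continuous function $\bar\eta_1$, and $\hat\eta_{1,n}$ does so in probability. By the uniqueness of $\hat u$, there are $\delta_n\to0$ such that, with probability tending to one, both infima may be restricted to $U_n=\{u\in U:\|u-\hat u\|\le\delta_n\}$.

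Condition (d3) holds along all sequences, and the maps involved are equi-Lipschitz in $t$. The convergence in (d3) is therefore uniform over bounded $t$ and over the points $(u,\eta_{j+1,n}(u))$, $u\in U_n$. With (14), this gives
$$
W_{j,n}(u)=Z_{j,n}+A_jW_{j+1,n}(u)+o_P(1)
$$
uniformly on $U_n$. Thus $\sup_{U_n}|W_{1,n}-\xi_1(Z_n)|=o_P(1)$, and taking infima proves (13). The last assertion follows because a deterministic shift preserves a limit law only if it tends to zero. ∎

Conditions (d2) and (d3) follow from the assumptions of [2, Theorem 4.3], under which $\bar f_j$ has a continuous Jacobian in $\eta$ and $\bar f_{j,n}-\bar f_j=o(n^{-1/2})$ uniformly. No rate is needed, however. Let $\mu_n\to\delta_0$ be any probability measures. Suppose that $\nabla_\eta f_j$ is jointly continuous and bounded by a function $L(x)$ as in (v2). For $j\in J$, the expression in (d3) equals
$$
\mathbb E\int_0^1\nabla_\eta f_j(u_n,\eta_n+st/\sqrt n,X+Y_n)\,t\,ds,
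$$
which converges to $P\nabla_\eta f_j(\theta_j,\cdot)\,t$ by uniform integrability. For $j\notin J$, omit $Y_n$.

When $U$ is a singleton, (13) may be applied to each coordinate of a vector-valued functional. It shows that the central limit formula for $\varrho_\mu^{(n,J)}$ alone holds exactly when $\sqrt n(\eta_{1,n}-\varrho[X])\to0$. Biases of different layers may thus cancel.

## 5 Applications

In this section $X$ is real, $p\ge1$, and $\mathbb E|X|^{2p}<\infty$. The kernel variable $Y$ has a density and mean zero, and $\mathbb E|Y|^{\max(p,2)}<\infty$. Put
$$
M(v)=\mathbb E(X-v)_+^p,\qquad\beta(v,h)=\mathbb EM(v-hY)-M(v).
$$
We call a point $a$ *regular* if either $p\ge2$ and $\mathbb P(X>a)>0$, or $p<2$ and $P$ has, near $a$, a density bounded away from zero and infinity.

For bounded $v$ and $h$, the function $(x-v)_+^p$ and its smoothed version have Lipschitz modulus at most $C(1+|x|)^{p-1}$ in $v$. Their difference is at most $Ch(1+|x|)^{p-1}$, and so it is $O(h)$ in $\mathcal L_2(P)$. These bounds verify the integrability assumptions used below.

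**Lemma 5.1.** (a) *If $a$ is regular, then $\beta(v,h)\asymp h^2$ as $h\downarrow0$, uniformly for $v$ near $a$.*

(b) *If $p<2$, then $h^{-p}\beta(a,h)\to\mathbb P(X=a)\,\mathbb EY_+^p$ for every $a$.*

*Proof.* (a) Near $a$, the derivative $M'$ is absolutely continuous. Its derivative is $p(p-1)\mathbb E[(X-v)^{p-2};X>v]$ for $p>1$, and the density of $X$ for $p=1$. Regularity bounds this derivative between two positive constants. Also, $M$ is convex and $M(v)\le C(1+|v|^p)$.

Hence $M(v+y)-M(v)-M'(v)y$ lies between $0$ and $C(y^2+|y|^{\max(p,2)})$, and it is at least $cy^2$ for small $|y|$. Substitute $y=-hY$ and take expectations.

(b) We have $\beta(a,h)=h^p\,\mathbb E\psi((X-a)/h)$, where $\psi(s)=\mathbb E(s+Y)_+^p-s_+^p$. For $s\ne0$, the first-order Taylor remainder of $s_+^p$ with increment $y$ is at most $C\min(|y|^p,y^2|s|^{p-2})$. This is seen by separating the cases $|y|\le|s|/2$ and $|y|>|s|/2$. Thus $\psi$ is bounded and vanishes at infinity, and dominated convergence applies. ∎

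### 5.1 Mean-semideviations

Let $X$ be nonconstant, $a=\mathbb EX$, and $\varrho[X]=a+\kappa\|(X-a)_+\|_p$ with $\kappa\in(0,1]$. This is (1) with
$$
f_1(\eta,x)=x+\kappa\eta_+^{1/p},\qquad f_2(\eta,x)=(x-\eta)_+^p,\qquad f_3(x)=x.
$$

**Corollary 5.2.** *Let $2\in J$ and $h_n\to0$. Then $\sqrt n(\varrho_\mu^{(n,J)}-\varrho[X])$ has the same limit law as for the empirical estimator if and only if $\sqrt n\,\beta(a,h_n)\to0$. In particular, the exact condition is*

- *$nh_n^4\to0$ if $a$ is regular, which is always the case for $p\ge2$;*
- *$nh_n^{2p}\to0$ if $p<2$ and $\mathbb P(X=a)>0$.*

*If $p<2$ and $\mathbb P(X=a)=0$, then $nh_n^{2p}=O(1)$ is sufficient.*

*Proof.* The layers 1 and 3 are affine in $x$, so we may take $J=\{2\}$. Since $M(a)>0$, we may choose $I_1\subset(0,\infty)$, and Theorem 3.5(b) applies. Moreover,
$$
0\le\sqrt n\,\beta(a,h_n)-\tau_{2,n}\le Pe_{2,n}^2\to0.
$$
Lemma 5.1 gives the special cases. ∎

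The requirement $nh_n^2\to0$ of [2] is thus necessary only when $p=1$ and $X$ has an atom at its mean. In that case, Theorem 3.1 also gives the limit at the critical scale $\sqrt n\,h_n\to\lambda\in(0,\infty)$. By dominated convergence, (9) holds with
$$
D_2(t)=-t\,\mathbb P(X>a)+\mathbb P(X=a)\,\mathbb E(\lambda Y-t)_+.
$$

### 5.2 Higher-order risk measures with data-driven bandwidths

For $c>1$, consider
$$
\vartheta=\min_{u\in\mathbb R}\{u+cM(u)^{1/p}\},\qquad
\hat\vartheta_n(h)=\inf_{u\in\mathbb R}\Big\{u+c\Big(\frac1n\sum_{i=1}^n\int(X_i+hy-u)_+^pK(y)\,dy\Big)^{1/p}\Big\}.
$$
The case $p=1$ is the Average Value at Risk.

**Corollary 5.3.** *Suppose that the minimizer $\hat u$ is unique and regular. Let $\hat h_n\ge0$ be random variables that may depend on the sample in any way. Then*
$$
\sqrt n\big(\hat\vartheta_n(\hat h_n)-\vartheta\big)\xrightarrow{d}N\Big(0,\;\frac{c^2}{p^2}M(\hat u)^{2/p-2}\operatorname{Var}\big[(X-\hat u)_+^p\big]\Big)
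$$
*if and only if $n\hat h_n^4\to0$ in probability. If $n\hat h_n^4\to\infty$ in probability, the left side tends to $+\infty$ in probability.*

*Proof.* Let $U$ be a small closed interval centered at $\hat u$ on which $M>0$ and Lemma 5.1(a) holds. For deterministic $h_n\to0$, Theorem 4.1 applies to $f_1=u+c\eta_+^{1/p}$ and $f_2=(x-u)_+^p$. The sample objective is convex in $u$, and it converges in probability at $\hat u$ and at the endpoints of $U$. Its infima over $U$ and $\mathbb R$ therefore agree with probability tending to one. For $h_n=0$, formula (13) gives the stated normal limit.

By Lemma 5.1(a), $c_1h_n^2\le\vartheta_n-\vartheta\le c_2h_n^2$ for large $n$, with constants $c_1,c_2>0$ that do not depend on the sequence $h_n$. Put $R_n(h)=\sqrt n(\hat\vartheta_n(h)-\hat\vartheta_n(0))$. By (13), for every $\varepsilon>0$,
$$
c_1\varepsilon^2-o_P(1)\le R_n(\varepsilon n^{-1/4})\le c_2\varepsilon^2+o_P(1).
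$$
The map $h\mapsto\mathbb E(x+hY-u)_+^p$ is convex and minimal at zero. Hence $R_n$ is nonnegative and nondecreasing on $[0,\infty)$.

It follows that $R_n(\hat h_n)=o_P(1)$ if and only if $n^{1/4}\hat h_n=o_P(1)$, and that $R_n(\hat h_n)\to\infty$ in probability when $n^{1/4}\hat h_n$ does. By Lemma 2.4 and Slutsky's theorem, the stated limit holds exactly when $R_n(\hat h_n)=o_P(1)$. ∎

For the normal reference bandwidth $1.06\,\hat\sigma n^{-1/5}$, the normalized error therefore diverges to $+\infty$.

## 6 Conclusions

Under (c1)–(c3), the joint central limit formula for mixed estimators of a composite functional is equivalent to the two local conditions (7) and (8). Necessity rests on the asymptotic independence of the smoothing error and the sampling error. For convex integrands, one truncated bias per layer decides the question. For differentiable compositions and their optimal values, only the total bias matters. For mean-semideviations and higher-order risk measures at regular points, the admissible bandwidths are exactly those of order $o(n^{-1/4})$.
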